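# Social optimum of finite mean field games with non-separable costs: existence and uniqueness criteria in the finite and the infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the social optimum problem posed by Niu, Huang, Ren, Yao and Zhang for mean field games in discrete time with finitely many states. We assume that the costs are continuous and that the one-step minimizers form a convex set. We replace their monotonicity assumption by a weaker inequality that admits flow-dependent congestion. If the one-step minimizer is unique, this inequality gives a unique finite horizon solution. If the states communicate, it also gives a stationary solution, and its strict form makes the stationary distribution and the critical value unique. Restricted to invariant distributions, it holds if and only if every strictly monotone state cost leads to at most one stationary distribution. We also show that the earlier stationary existence theorem is false as stated, and prove corrected versions without monotonicity. Finally, consider link congestion of degree $\beta>0$, where every agent also pays $\theta\ge0$ times the total congestion cost. The distributions at the decision times are unique for all networks and all strictly monotone state costs exactly when $(1+\theta)(\beta-1)^2\le\beta+1$.

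## 1. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [1] and by Huang, Malhamé and Caines [2], describe large populations whose members interact through their distribution. Gomes, Mohr and Souza [3] developed the version with discrete time and finitely many states, called finite MFGs. Their model is competitive. Their monotonicity method gives uniqueness when the cost in a state does not depend on the strategies used in other states.

Niu, Huang, Ren, Yao and Zhang [4] introduced a cooperative version. At each date the whole transition matrix minimizes the social cost, and the cost in one state may depend on every row of that matrix. Their main theorems concern existence and uniqueness of finite horizon solutions and of stationary solutions. Two difficulties remain. First, their monotonicity assumption (A4), taken from [3], can fail because of a single linearly congested link (Remark 6.1). Both uniqueness examples in [4] are obtained after deleting the term that couples different states. Second, their stationary existence theorem rests on an estimate that degenerates when a state becomes empty.

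For competitive MFGs with non-separable costs, Lions found a sufficient condition for uniqueness; see [5]. Guéant [6] extended it to graphs in continuous time. Cecchin, Di Persio and Fraccarolo [7] recently treated distribution-dependent jump rates under strong monotonicity and quantitative bounds on the interaction. Stationary equilibria in discrete time are obtained under ergodicity conditions in [8, 9], and monotonicity is used as an existence method for MFG partial differential equations in [10]. In all these works the individual cost solves a Bellman equation. This need not be so in the social model, because a row may be chosen for the benefit of other states.

We use the Lasry–Lions duality pairing, which also underlies [3–7]. Our main observation is that, in the social model, a lower bound on this pairing is equivalent to a uniform bound on what the agents of any one state can be made to sacrifice. That bound replaces the Bellman equation. Under the continuity and convexity assumptions (B1) and (B2) of Section 2, our contributions are the following.

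(1) Finite horizon solutions always exist. If the one-step minimizer is unique, nonnegativity of the pairing makes the solution unique. This condition follows from (A4), and it also holds in models where (A4) fails (Theorems 4.1 and 4.2).

(2) If the states communicate, a stationary solution exists whenever the pairing is bounded below. This covers all monotone games, and all games in which a state's influence on the social cost is at most proportional to its mass. The proportional order cannot be relaxed, and Theorem 5.1 of [4] is false as stated (Theorem 5.1 and Proposition 5.2).

(3) Strict positivity of the pairing makes the stationary distribution and the critical value unique. Nonnegativity on invariant triples is necessary and sufficient for there to be at most one stationary distribution under every strictly monotone state cost (Theorems 5.2 and 5.3).

(4) Among smooth link latencies with convex total cost, we determine exactly which give unique distributions for all networks and all strictly monotone state costs (Theorem 6.1). For unconstrained games with smooth convex flow couplings and strongly convex private costs, strong linear crowd aversion gives unique distributions for every horizon (Theorem 6.2).

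Section 2 states the problem, and Section 3 studies the optimal strategy. Sections 4 and 5 treat finite horizon and stationary solutions. Section 6 contains two families of examples, and Section 7 concludes.

## 2. The social optimum problem of finite MFGs

Let $\mathcal S=\{1,\dots,s\}$ with $s\ge2$. Let $\mathbb P$ be the probability simplex on $\mathcal S$, with vertices $e_i$, and let $\mathbb P_+$ be the set of its strictly positive elements. A strategy is a matrix $P\in\mathbb A=\mathbb A_1\times\dots\times\mathbb A_s$, whose row $P_i$ lies in a nonempty compact convex set $\mathbb A_i\subset\mathbb P$. The game is *unconstrained* if every $\mathbb A_i$ equals $\mathbb P$, which is the setting of [4]. We write $P[i,r]$ for $P$ with row $i$ replaced by $r$. For a distribution $m$, the flow from $i$ to $j$ is $q_{ij}=m_iP_{ij}$.

Given transition costs $c_{ij}(m,P)$ and a vector $U\in\mathbb R^s$ of future costs, put
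$$
\ell_i(m,P)=\sum_jc_{ij}(m,P)P_{ij},\qquad L(m,P)=m\cdot\ell(m,P),\qquad H(m,P,U)=L(m,P)+mPU .
$$
Two assumptions are in force throughout the paper.

**(B1)** Each $\ell_i$ is continuous on $\mathbb P\times\mathbb A$. We set $M=\max_{i,m,P}|\ell_i(m,P)|$.

**(B2)** For $m\in\mathbb P_+$ and $U\in\mathbb R^s$, the minimizers of $H(m,\cdot,U)$ form a convex set.

If $m_i=0$, the function $H$ usually does not determine row $i$. We select such rows by a limit, in the spirit of Selten's perfection [11].

**Definition 2.1.** A triple $z=(m,U,P)$ is *optimal* if it is a limit of triples $(m^k,U^k,P^k)$ in which $m^k\in\mathbb P_+$ and $P^k$ minimizes $H(m^k,\cdot,U^k)$. We then call $P$ an *optimal strategy* at $(m,U)$.

The set of optimal triples is closed, and it is invariant under adding a constant to $U$. By compactness, every $(m,U)$ has an optimal strategy. By (B1), every optimal strategy minimizes $H(m,\cdot,U)$. Conversely, a minimizer is optimal if $m\in\mathbb P_+$ or if it is the only minimizer.

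**Definition 2.2.** (P1) Given $N\ge1$, $m^0\in\mathbb P$ and $U^N=G\in\mathbb R^s$, find optimal triples $z^n=(m^n,U^{n+1},P^n)$, $0\le n<N$, such that
$$
U^n=\ell(m^n,P^n)+P^nU^{n+1},\qquad m^{n+1}=m^nP^n. \tag{1}
$$

The total social cost of a solution is $m^0\cdot U^0$. As in [4], each date's minimization treats $U^{n+1}$ as given. We do not claim that a solution minimizes the total cost over all strategy sequences.

A *state cost* is a continuous map $f:\mathbb P\to\mathbb R^s$. It is *strictly monotone* if $(m-\tilde m)\cdot(f(m)-f(\tilde m))>0$ for $m\ne\tilde m$. The game $c+f$ has costs $c_{ij}+f_i(m)$, and it has the same optimal triples as $c$.

For comparison, we recall the relevant assumptions of [4].

- **(A2)** $H$ is continuous.
- **(A3)** For every $(m,U)$, the function $H(m,\cdot,U)$ has exactly one minimizer $P$. One then writes $\Gamma_m(U)=\ell(m,P)+PU$.
- **(A4)** For some $\gamma>0$ and all $m,\tilde m,U,\tilde U$,
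$$m\cdot\big(\Gamma_m(\tilde U)-\Gamma_{\tilde m}(\tilde U)\big)+\tilde m\cdot\big(\Gamma_{\tilde m}(U)-\Gamma_m(U)\big)\ge\gamma|m-\tilde m|^2 .$$
- **(A5), (A6)** The $c_{ij}$ are $C^1$ in $P$, and they satisfy a bound that is automatic for bounded costs.
- **(A7)** The map $U\mapsto\min_PH(m,P,U)$ is strongly concave modulo constants.

Assumption (B1) is formally stronger than (A2). It is the continuity assumed in [3], and the fixed point arguments of [4] also use continuity of the individual costs. Assumption (B2) follows from (A3), or from convexity of $L$ in $P$. Under (A3), our notions of solution are exactly those of [4].

## 3. Properties of the optimal strategy

For two optimal triples $z,\tilde z$, let $\Delta X$ denote the value of a quantity $X$ at $z$ minus its value at $\tilde z$. Define the pairing
$$
D(z,\tilde z)=\Delta m\cdot\Delta(\ell+PU)-\Delta(mP)\cdot\Delta U .
$$
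Expanding the products gives
$$
D(z,\tilde z)=\Delta m\cdot\Delta\ell+\tilde m(\tilde P-P)U+m(P-\tilde P)\tilde U. \tag{2}
$$
Passing from $c$ to $c+f$ adds $\Delta m\cdot\Delta f$ to $D$. The following assumptions are used only where stated.

**(B3)** $D\ge0$ for all pairs of optimal triples.

**(B3+)** (B3) holds, and $D>0$ whenever $m\neq\tilde m$.

**(B4)** There is $K$ such that $L(m,P[i,r])-L(m,P)\le Km_i$ for all $m,P,i$ and all $r\in\mathbb A_i$.

Assumption (B4) holds if each $\ell_i$ is a continuous function of $(m,P_i,q)$ that is uniformly Lipschitz in $q$. Indeed, changing row $i$ then changes $m_i\ell_i$ by at most $2Mm_i$, and every other $\ell_k$ by $O(m_i)$.

### 3.1. Monotonicity

**Lemma 3.1.** (a) If $m=\tilde m$, then $D\ge0$. In this case $D=0$ if and only if each of $P,\tilde P$ minimizes both $H(m,\cdot,U)$ and $H(m,\cdot,\tilde U)$.

(b) If (A3) and (A4) hold, even only for distributions in $\mathbb P_+$, then $D\ge\gamma|\Delta m|^2$. In particular (B3+) holds.

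**Proof.** (a) By (2),
$$D=[H(m,\tilde P,U)-H(m,P,U)]+[H(m,P,\tilde U)-H(m,\tilde P,\tilde U)],$$
and both brackets are nonnegative.

(b) Let $m,\tilde m\in\mathbb P_+$. As in [4, Lemma 4.1],
$$m\cdot\Gamma_m(\tilde U)\le H(m,P,\tilde U)=m\cdot\Gamma_m(U)-mP\,\Delta U .$$
Likewise $\tilde m\cdot\Gamma_{\tilde m}(U)\le\tilde m\cdot\Gamma_{\tilde m}(\tilde U)+\tilde m\tilde P\,\Delta U$. Hence the left side of (A4) is at most $D$. The resulting inequality extends to all optimal triples by continuity. $\square$

### 3.2. A bound that is uniform near empty states

The estimate in [4, Lemma 5.1] grows like $1/\min_i m_i$. The next theorem characterizes when the loss of a row in future cost is bounded independently of $m$.

**Theorem 3.1.** The following statements are equivalent.

(a) $D$ is bounded below on pairs of optimal triples.

(b) There is $K$ such that every optimal triple satisfies
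$$
(P_i-r)\cdot U\le K\qquad\text{for all } i\in\mathcal S,\ r\in\mathbb A_i. \tag{3}
$$

Moreover, (B4) implies (3) with the same $K$.

**Proof.** We always have $|\Delta m\cdot\Delta\ell|\le4M$. If (b) holds, then (2) gives $D\ge-4M-2K$.

Conversely, suppose $D\ge-K_0$. Fix an optimal triple $z=(m,U,P)$, a state $i$ and $r\in\mathbb A_i$. Choose an optimal triple $\tilde z=(e_i,U,\tilde P)$, in which the whole population is in state $i$. Comparing $\tilde P$ with $\tilde P[i,r]$ at the distribution $e_i$ gives $(\tilde P_i-r)\cdot U\le2M$. Comparing $P$ with $\tilde P$ at the distribution $m$ gives $m(P-\tilde P)U\le2M$. By (2),
$$
-K_0\le4M+(\tilde P_i-P_i)\cdot U+m(P-\tilde P)U\le8M+(r-P_i)\cdot U .
$$
This is (3) with $K=K_0+8M$.

Finally, every optimal triple satisfies
$$
m_i(P_i-r)\cdot U\le L(m,P[i,r])-L(m,P). \tag{4}
$$
Under (B4), division by $m_i$ gives (3) for $m\in\mathbb P_+$. Taking limits gives it for all optimal triples. $\square$

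### 3.3. A criterion in terms of the costs

**Lemma 3.2.** Let $\ell_i=f_i(m)+\phi_i(P_i)+b_i(m,P)$, where $\phi_i-\frac\alpha2|\cdot|^2$ is convex for some $\alpha\ge0$, and $R=m\cdot b$ is $C^1$ in $P$. For $m\in\mathbb P_+$ put $d_i=m_i^{-1}\nabla_{P_i}R$. Then optimal triples with $m,\tilde m\in\mathbb P_+$ satisfy
$$
D\ge\Delta m\cdot(\Delta f+\Delta b)+\sum_i(\tilde m_id_i-m_i\tilde d_i)\cdot\Delta P_i+\frac\alpha2\sum_i(m_i+\tilde m_i)|\Delta P_i|^2. \tag{5}
$$

**Proof.** Compare $P$ with $P[i,(1-t)P_i+t\tilde P_i]$. Use the convexity assumption on $\phi_i$, divide by $tm_i$, and let $t\downarrow0$. This gives
$$
(\tilde P_i-P_i)\cdot U\ge\Delta\phi_i+d_i\cdot\Delta P_i+\tfrac\alpha2|\Delta P_i|^2 .
$$
By symmetry,
$$
(P_i-\tilde P_i)\cdot\tilde U\ge-\Delta\phi_i-\tilde d_i\cdot\Delta P_i+\tfrac\alpha2|\Delta P_i|^2 .
$$
Multiply these by $\tilde m_i$ and $m_i$ respectively, and substitute in (2). The terms containing $\Delta\phi_i$ cancel. $\square$

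## 4. Solutions with initial-terminal value

### 4.1. Existence

**Theorem 4.1.** Problem (P1) has a solution for all $N$, $m^0$ and $G$.

**Proof.** Let $\pi$ be the uniform distribution and let $\eta\in(0,1)$. Through (1), each $(P^n)\in\mathbb A^N$ determines $(m^n)$ forwards and then $(U^n)$ backwards, both continuously. Assign to $(P^n)$ the set
$$
\prod_{n<N}\operatorname*{argmin}_{Q\in\mathbb A}H\big((1-\eta)m^n+\eta\pi,\,Q,\,U^{n+1}\big).
$$
By (B1) and (B2), this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. Let $\eta\downarrow0$ along a sequence for which the fixed points converge. The limit satisfies (1), and its triples are optimal by Definition 2.1. $\square$

### 4.2. Uniqueness

**Theorem 4.2.** Assume (B3), and consider two solutions of (P1) with the same data.

(a) If (B3+) holds, then $m^n=\tilde m^n$ for all $n<N$.

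(b) If, for each $(m,U)$, all minimizers of $H(m,\cdot,U)$ give the same $mP$, then $m^n=\tilde m^n$ for all $n\le N$.

(c) In either case the total social costs agree. If in addition each $(m,U)$ has only one optimal strategy, the two solutions coincide.

In particular, (A3) and (B3) imply that (P1) has exactly one solution.

**Proof.** By (1),
$$
D(z^n,\tilde z^n)=\Delta m^n\cdot\Delta U^n-\Delta m^{n+1}\cdot\Delta U^{n+1}.
$$
Since $\Delta m^0=0$ and $\Delta U^N=0$, these nonnegative numbers sum to zero. So they all vanish, which proves (a).

Whenever $m^n=\tilde m^n$, Lemma 3.1(a) now shows that $\tilde P^n$ minimizes $H(m^n,\cdot,U^{n+1})$. Under the hypothesis of (b), this gives $m^{n+1}=\tilde m^{n+1}$, and (b) follows by induction.

In either case, for $n<N$,
$$
\tilde m^n\cdot\Delta U^n=H(m^n,\tilde P^n,U^{n+1})-H(m^n,\tilde P^n,\tilde U^{n+1})=\tilde m^{n+1}\cdot\Delta U^{n+1}.
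$$
Hence $m^0\cdot\Delta U^0=0$. If optimal strategies are unique, backward induction from $U^N=\tilde U^N$ gives $P^n=\tilde P^n$ and $U^n=\tilde U^n$ for all $n<N$. Then $m^N=\tilde m^N$ as well. $\square$

## 5. Stationary solutions

**Definition 5.1.** An optimal triple $(m,U,P)$ is *invariant* if $mP=m$. It is a *stationary solution* with *critical value* $\lambda$ if moreover
$$
\ell(m,P)+PU=U+\lambda\mathbf 1. \tag{6}
$$
We then call $m$ a *stationary distribution*.

### 5.1. The critical value

The following formula appears in [3, 4].

**Proposition 5.1.** Every stationary solution satisfies $\lambda=L(m,P)$.

**Proof.** Multiply (6) by $m$ and use $mP=m$. $\square$

### 5.2. Existence of stationary solutions

The next assumption says that the states communicate. It holds in every unconstrained game, and it does not require optimal strategies to be irreducible.

**(B5)** For each nonempty proper subset $T\subset\mathcal S$, there are $i\in T$, $j\notin T$ and $r\in\mathbb A_i$ with $r_j>0$.

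In an unconstrained game, a *trap* consists of a pair $(m,P)$ with $mP=m$ and a nonempty set $T\subset\mathcal S$ such that, for every $i\in T$,
$$
m_i=0,\qquad P_{ij}=0\ \ (j\notin T),\qquad L(m,P)\le L(m,P[i,r])\ \ (r\in\mathbb P).
$$
Thus $T$ is unoccupied and closed, and changing one of its rows cannot benefit the population.

**Theorem 5.1.** A stationary solution exists in each of the following cases.

(i) (B5) holds and $D$ is bounded below. In particular, (B5) and (B3) suffice.

(ii) (B5) and (B4) hold.

(iii) The game is unconstrained and has no trap.

**Proof.** We use the standard vanishing discount method.

**(1) Approximation.** Fix $\eta\in(0,1)$, and let $\pi$ be the uniform distribution. For $P\in\mathbb A$, the equations
$$
m=(1-\eta)mP+\eta\pi,\qquad U=\ell(m,P)+(1-\eta)PU
$$
determine $m\in\mathbb P_+$ and $U$ uniquely, and continuously in $P$. By (B1), (B2) and Kakutani's theorem, some $P$ minimizes $H(m,\cdot,U)$ for its own pair $(m,U)$. The second equation gives
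$$
\eta\|U\|_\infty\le M,\qquad\|U-PU\|_\infty\le2M. \tag{7}
$$
Take $\eta_k\downarrow0$ and corresponding triples $(m^k,U^k,P^k)$. Along a subsequence, $(m^k,P^k)\to(m,P)$ and $\lambda_k:=\eta_k\max_iU^k_i\to\lambda$. Then $mP=m$. The vectors $V^k=U^k-(\max_iU_i^k)\mathbf 1$ satisfy
$$
V^k+\lambda_k\mathbf 1=\ell(m^k,P^k)+(1-\eta_k)P^kV^k .
$$
If $(V^k)$ has a bounded subsequence, a limit point gives a stationary solution.

**(2) The unbounded case.** Otherwise $t_k=\|V^k\|_\infty\to\infty$, and we may assume $V^k/t_k\to v$. Then $\max v=0$ and $\min v=-1$, and (7) gives $Pv=v$. The set $T=\{i:v_i=0\}$ is therefore nonempty and proper, and $P_{ij}=0$ for $i\in T$, $j\notin T$.

Let $i\in T$, and let $r\in\mathbb A_i$ give positive mass to $\mathcal S\setminus T$. Then $r\cdot v<0$, so
$$
(P_i^k-r)\cdot U^k=t_k\big(-r\cdot v+o(1)\big)\longrightarrow+\infty. \tag{8}
$$

**(3) Contradiction.** In cases (i) and (ii), such $i$ and $r$ exist by (B5), and (8) contradicts Theorem 3.1.

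In case (iii), apply (4) to the $k$-th triple, with any such $i$ and $r$. Its right side is at most $2M$, so (8) forces $m_i=0$. Its left side is eventually nonnegative, so $L(m,P[i,r])\ge L(m,P)$. The rows $r$ considered are dense in $\mathbb P$, so this inequality holds for every $r$. Hence $(m,P)$ and $T$ form a trap, which is excluded. $\square$

Case (ii) covers the coupled cost in Example 2 of [4]. We next show that the order $m_i$ in (B4) cannot be relaxed.

**Proposition 5.2.** Let $\omega:[0,1]\to[0,\infty)$ be continuous and positive on $(0,1]$, with $t/\omega(t)\to0$ as $t\downarrow0$. Consider the unconstrained two-state game
$$
c_{ij}(m,P)=\omega(m_1)P_{12}^2+\omega(m_2)P_{21}^2+(i-1).
$$
It satisfies (B1) and (B2), and changing row $i$ changes $L$ by at most $\omega(m_i)$. It has no stationary solution. For $\omega\equiv1$ it satisfies (A2), (A3), (A5) and (A6), so it is a counterexample to Theorem 5.1 of [4].

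**Proof.** Put $u=U_2-U_1$. Up to terms independent of $P$,
$$
H=\omega(m_1)P_{12}^2+\omega(m_2)P_{21}^2+u(m_1P_{12}-m_2P_{21}).
$$
The first assertions are immediate. Let $\rho(t)=t/(2\omega(t))$ and $\rho(0)=0$. Since $\rho$ is continuous, every optimal triple satisfies
$$
P_{12}=\min\{1,u^-\rho(m_1)\},\qquad P_{21}=\min\{1,u^+\rho(m_2)\}.
$$
At most one of these numbers is positive, and it can be positive only if its starting state is occupied. Invariance means $m_1P_{12}=m_2P_{21}$, so it forces $P=I$. The two equations in (6) then read $\lambda=0$ and $\lambda=1$, which is impossible.

For $\omega\equiv1$ the costs are polynomials, and $H$ is strictly convex in $P$ for every $m\in\mathbb P$. This gives the four assumptions of [4]. $\square$

For two states and Lipschitz costs satisfying (A3), condition (iii) is exact.

**Proposition 5.3.** Consider an unconstrained two-state game that satisfies (A3), with $L$ Lipschitz in $P$ uniformly in $m$. Then $c+f$ has a stationary solution for every state cost $f$ if and only if $c$ has no trap.

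**Proof.** Adding $f$ does not change the traps, so sufficiency follows from Theorem 5.1(iii).

Suppose there is a trap. After relabeling, it consists of $(e_1,I)$ and $T=\{2\}$. Take $f=(0,t)$ with $t$ large, and suppose that $(m,U,P)$ is stationary for $c+f$. Let $M$ refer to $c$, and put $u=U_2-U_1$. Subtracting the equations in (6) gives
$$(P_{12}+P_{21})u\ge t-2M.$$
Comparing $P$ with the strategy that sends everyone to state 1 gives $m_2u\le2M$. So $m_1u\ge t/2-3M$.

For large $t$, the Lipschitz bound and (4), with $i=1$ and $r=e_1$, force $P_{12}=0$. Thus $P_{21}>0$, and invariance gives $m=e_1$. The trap property now yields $H(e_1,I,U)\le H(e_1,P,U)$. Since $P\ne I$, this contradicts (A3). $\square$

### 5.3. Uniqueness of stationary solutions

**Theorem 5.2.** Suppose $D>0$ for all pairs of invariant triples with different distributions, as is the case under (B3+). Let $z,\tilde z$ be stationary solutions.

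(a) We have $m=\tilde m$ and $\lambda=\tilde\lambda$. Each of $P,\tilde P$ minimizes both $H(m,\cdot,U)$ and $H(m,\cdot,\tilde U)$.

(b) If $H(m,\cdot,U)$ has only one minimizer, then $P=\tilde P$ and $P\Delta U=\Delta U$. If moreover $P$ has a single recurrent class, then $\Delta U$ is constant.

**Proof.** By (6) and invariance,
$$D=\Delta m\cdot(\Delta U+\Delta\lambda\,\mathbf 1)-\Delta m\cdot\Delta U=0.$$
Hence $m=\tilde m$, and Lemma 3.1(a) gives the assertion on minimizers. Since $mP=m\tilde P$, the equality $H(m,P,U)=H(m,\tilde P,U)$ reduces to $L(m,P)=L(m,\tilde P)$. Proposition 5.1 then gives $\lambda=\tilde\lambda$.

In (b), the equality $P=\tilde P$ follows from (a). Subtracting the two copies of (6) gives $P\Delta U=\Delta U$. A stochastic matrix with one recurrent class fixes only constant column vectors. $\square$

Under (A7), one strategy cannot be a minimizer for two vectors whose difference is nonconstant. So Lemma 3.1(b) and part (a) contain Theorem 5.2 of [4]. That (A7) is not needed for $m$ and $\lambda$ under (A4) is already visible in the proofs in [3, 4].

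Some additional condition is needed for $U$. For $s=2$ and $c_{ij}=m_i+(1+P_{ij})\mathbf 1_{i\ne j}$, Lemma 3.2 gives (B3+). Yet $m=(\frac12,\frac12)$ and $P=I$ form a stationary solution with every $U$ such that $|U_1-U_2|\le1$.

**Corollary 5.1.** In an unconstrained game, (B1), (A3) and (A4) imply that a stationary solution exists and that $(m,P,\lambda)$ is unique. None of (A5), (A6), (A7) is needed.

**Proof.** Combine Lemma 3.1(b), Theorem 5.1(i) and Theorem 5.2. $\square$

For the converse we use an elementary interpolation fact. If $\xi\cdot\zeta>0$, then
$$
J=I-\frac{\xi\xi^{\top}}{|\xi|^2}+\frac{\zeta\zeta^{\top}}{\xi\cdot\zeta} \tag{9}
$$
is positive definite and $J\xi=\zeta$. So values $v,\tilde v$ at points $x,\tilde x$ are attained by a strictly monotone affine map whenever $(x-\tilde x)\cdot(v-\tilde v)>0$.

**Theorem 5.3.** The following statements are equivalent.

(a) $D\ge0$ for all pairs of invariant triples of $c$.

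(b) For every strictly monotone state cost $f$, the game $c+f$ has at most one stationary distribution.

**Proof.** Under (a), Theorem 5.2 applies to $c+f$, which gives (b).

Suppose instead that two invariant triples have $D<0$. Put $v=U-\ell-PU$ at each of them. Then $\Delta m\cdot\Delta v=-D>0$. By (9), there is a strictly monotone affine $f$ with $f(m)=v$ and $f(\tilde m)=\tilde v$. Both triples are stationary for $c+f$ with critical value $0$, and $m\ne\tilde m$. $\square$

## 6. Examples

### 6.1. Example 1: link congestion with a spillover

A *latency* is a continuous function $g:[0,\infty)\to[0,\infty)$ such that $w(y)=yg(y)$ is convex, $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Take latencies $g_{ij}$, continuous convex functions $\phi_i$, a state cost $f$ and $\theta\ge0$. Let
$$
\ell_i=f_i(m)+\phi_i(P_i)+\sum_jP_{ij}g_{ij}(q_{ij})+\theta W,\qquad W=\sum_{k,j}w_{kj}(q_{kj}). \tag{10}
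$$
The last term charges every agent for the total congestion, as pollution would. For $\theta>0$ it makes the cost in each state depend on the other rows. Assumptions (B1) and (B2) hold. With $a=1+\theta$, consider the condition
$$
\big(\theta w'(y)+ayw''(y)\big)^2\le4a\,w''(y)\big(ayw'(y)-w(y)\big)\qquad\text{for all }y>0. \tag{11}
$$

**Theorem 6.1.** (a) Suppose every $g_{ij}$ satisfies (11) and $f$ is strictly monotone. Then (B3+) holds. Hence the distributions at the decision times and the total social cost in (P1) are unique. Under (B5), a stationary solution exists and $(m,\lambda)$ is unique.

(b) Suppose a latency $g$ violates (11). Then there is an unconstrained six-state game of the form (10) with two stationary distributions. There is also such a game in which (P1), with $N=3$, has two solutions whose distributions differ at time 2. In both games, $f$ is affine and strictly monotone, the $\phi_i$ are linear, one link has latency $g(\kappa\,\cdot)$ for some $\kappa>0$, and all other latencies vanish.

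**Proof.** For a latency, and for $x>0$, $y\ge0$, define
$$
\Lambda(x,y)=\Big(\frac{w(y)-ayw'(y)}{x},\ aw'(y)\Big).
$$
For $y>0$, the quadratic form of its Jacobian in the direction $(\xi,\zeta)$ is
$$
\frac{ayw'-w}{x^2}\,\xi^2-\frac{\theta w'+ayw''}{x}\,\xi\zeta+aw''\zeta^2. \tag{12}
$$
Convexity and $w(0)=0$ give $yw'\ge w\ge0$, so both diagonal coefficients are nonnegative. Thus (12) is positive semidefinite exactly when the inequality in (11) holds at $y$.

**(1) Sufficiency.** Apply Lemma 3.2 with $\alpha=0$. Here $R=aW$ and $d_{ij}=aw_{ij}'(q_{ij})$. The common term $\theta W$ contributes nothing to $\Delta m\cdot\Delta b$, because $\sum_i\Delta m_i=0$. With $x=m_i$ and $y=q_{ij}$, the link $(i,j)$ contributes to (5) the amount
$$
\Delta x\,\Delta\Big(\frac{w(y)}x\Big)+a\big(\tilde xw'(y)-xw'(\tilde y)\big)\Big(\frac yx-\frac{\tilde y}{\tilde x}\Big)=\Delta\Lambda\cdot(\Delta x,\Delta y).
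$$
Integrating (12) along a segment shows that this is nonnegative when $y,\tilde y>0$. By continuity, the same is true when $y,\tilde y\ge0$. So $D\ge\Delta m\cdot\Delta f$, first for positive distributions and then for all optimal triples. Theorems 4.2, 5.1 and 5.2 give (a).

**(2) The network.** Replacing $g$ by $g(\kappa\,\cdot)$ turns the inequality in (11) at $y$ into the original inequality at $\kappa y$. So we may assume that it fails at a point of $(0,\frac13)$. By (12), there are two points $(x,y)$ and $(\tilde x,\tilde y)$ in the region $0<y<x<\frac13$ with
$$
\delta:=-\Delta\Lambda\cdot(\Delta x,\Delta y)>0 .
$$
For now, allow only the moves
$$
1\to2,\quad1\to3,\quad2\to4,\quad2\to5,\quad3\to6,\quad4\to1,\quad5\to1,\quad6\to1 .
$$
Only $2\to4$ is congested, and $\phi_i=0$. The network has three layers, $\{1\}$, $\{2,3\}$ and $\{4,5,6\}$. Put $\sigma=\frac13$ for the stationary problem and $\sigma=1$ for (P1). The layers will carry the masses
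$$
\sigma,\qquad(x,\sigma-x),\qquad(y,x-y,\sigma-x), \tag{13}
$$
which are produced by $P_{12}=x/\sigma$ and $P_{24}=y/x$.

Fix $\eta>0$ with $3\eta(\Delta x)^2<\delta$, and set $f_i=\eta m_i$ for $i=1,2,3,6$. Let $(f_4,f_5)$ be an affine function of $(m_4,m_5)$ whose values at $(y,x-y)$ are
$$
f_5=-\Lambda_1(x,y)+\eta(2\sigma-3x),\qquad f_4=f_5-\Lambda_2(x,y),
$$
and likewise at $(\tilde y,\tilde x-\tilde y)$. These values satisfy
$$
\Delta f_4\,\Delta y+\Delta f_5\,(\Delta x-\Delta y)=\delta-3\eta(\Delta x)^2>0 .
$$
By (9), we can choose this affine function so that $f$ is strictly monotone.

**(3) Optimality.** The following computation applies to both points. Up to a common constant, the individual costs in the last layer are $f_4$, $f_5$ and $\eta(\sigma-x)$. The flow $q$ on the link $2\to4$ must therefore minimize the convex function $aw(q)+q(f_4-f_5)$. Its derivative vanishes at $q=y$, as required.

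Up to a common constant, the individual cost of state 2 is then
$$
\eta x+\frac{w(y)}x+f_5+\frac yx(f_4-f_5)=\eta x+\Lambda_1(x,y)+f_5=2\eta(\sigma-x).
$$
This is also the cost of state 3. Hence every split at state 1 is a minimizer.

For the stationary problem, (13) defines a distribution in $\mathbb P_+$. Put $\mu=\eta(3\sigma-2x)/3$. Equation (6) holds with
$$
\lambda=\theta w(y)+\mu,\quad U_1=0,\quad U_2=U_3=2\eta(\sigma-x)-2\mu,\quad U_i=f_i-\mu\ \ (i=4,5,6).
$$
The two points give different stationary distributions.

For (P1), take $m^0=e_1$ and $G=0$, and let the population occupy the three layers at times $0,1,2$. The rows of the empty states are chosen backwards in time, as follows. Keep $U^{n+1}$ fixed and approximate $m^n$ by distributions $\hat m\in\mathbb P_+$. The minimization separates over the rows. At the occupied states use the minimizers above, with $P_{24}=y/\hat m_2$ at time 1. At the other states use any minimizers, and pass to a convergent subsequence. The limit triple is optimal. The rows of the empty states do not affect the computation above, because they carry no flow and every successor of an occupied state is occupied at the next date. The two points thus give solutions with different distributions at time 2.

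**(4) Removing the constraints.** Allow every missing move at a constant price $p$, which defines linear functions $\phi_i$. Choose
$$p>\max U-\min U+a\max_{[0,1]}w'$$
for each of the finitely many vectors $U$ used above. For these vectors and any distribution in $\mathbb P_+$, shifting probability from a new move to an old one lowers $H$. So the minimizers are unchanged, and the solutions constructed above solve the unconstrained game. $\square$

**Corollary 6.1.** For $g(y)=ky^\beta$ with $k,\beta>0$, condition (11) is equivalent to
$$
(1+\theta)(\beta-1)^2\le\beta+1 .
$$

**Proof.** Substitute $w=ky^{1+\beta}$, and note that $\theta+a\beta=a(1+\beta)-1>0$. After cancellation, (11) becomes $(1+\beta)(a(1+\beta)-1)\le4a\beta$, which is the stated inequality. $\square$

Thus $\beta=1$ is allowed for every $\theta$, and $\beta=2$ exactly for $\theta\le2$. For $\theta=0$ the threshold is $\beta\le3$. Its sufficiency in that case is a discrete time counterpart of Lions' congestion condition [5, 6]. Degree three also appears as a sufficient condition in static atomic routing games [12].

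**Remark 6.1.** Assumption (A4) can fail in this family for every $f$. Take the unconstrained two-state game with $\phi_i=|P_i|^2$, $g_{12}(y)=y$ and no other congestion. For large $t$, everyone moves to state 1 at $U=-te_1$, and to state 2 at $\tilde U=-te_2$. With $m_1=x\in(0,1)$ and $\tilde m_1=x+\varepsilon$, the left side of (A4) is at most
$$\Delta m\cdot\Delta f-x\varepsilon=-x\varepsilon+o(\varepsilon).$$
This is negative for small $\varepsilon>0$. By contrast, (B3+) holds for every strictly monotone $f$.

### 6.2. Example 2: general flow couplings

Consider the unconstrained game
$$
\ell_i=\gamma m_i+\phi_i(P_i)+\sum_jP_{ij}h_{ij}(q). \tag{14}
$$
Assume that each $\phi_i$ is continuous and that $\phi_i-\frac\alpha2|\cdot|^2$ is convex for some $\alpha>0$. Assume also that the $h_{ij}$ are $C^2$ on $\mathbb R^{s\times s}$, and that $\mathcal R(q)=\sum_{i,j}q_{ij}h_{ij}(q)$ is convex on the set of flows. This includes the arrival congestion $\sum_pm_pP_{pj}$ considered in [4], together with an entropy term and arbitrary constant transition costs.

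**Theorem 6.2.** There is $\gamma_0$, depending only on $s$, $\phi$ and $h$, such that the following holds for (14) whenever $\gamma\ge\gamma_0$. For all $N$, $m^0$ and $G$, the sequence $(m^n,U^n)_{1\le n\le N}$ in (P1) is unique. A stationary solution exists, and $(m,P,\lambda)$ is unique.

**Proof.** Below, $C$ denotes constants that depend only on $s$, $\phi$ and $h$. The function $H$ is convex in $P$, and strictly convex in the occupied rows. So (B2) and the hypothesis of Theorem 4.2(b) hold. Assumption (B4) holds with $K$ independent of $\gamma$, and Theorem 5.1(ii) gives a stationary solution.

By (3), every optimal triple satisfies $\min U\le P_i\cdot U\le\min U+K$. Consider a solution of (P1) and a time $1\le n<N$. Then
$$
\big|U_i^n-\gamma m_i^n-\min U^{n+1}\big|\le C,\qquad m^n\cdot U^n=m^{n-1}P^{n-1}U^n\le\min U^n+K .
$$
Together these give $\gamma(|m^n|^2-\min_im_i^n)\le C$. Since $|m^n|^2\ge1/s$, we obtain $\min_im^n_i\ge1/(2s)$ for large $\gamma$. The same argument applies to stationary distributions.

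Now apply Lemma 3.2 to two triples satisfying this lower bound. We have $d=\nabla\mathcal R(q)$ and $|\Delta b|\le C(|\Delta m|+|\Delta P|)$. Let $\hat d$ be the gradient of $\mathcal R$ at the flow $(m_i\tilde P_{ij})$. Then
$$
\tilde m_id_i-m_i\tilde d_i=m_i(d_i-\hat d_i)-\Delta m_i\,d_i+m_i(\hat d_i-\tilde d_i).
$$
By convexity of $\mathcal R$, we have $\sum_im_i(d_i-\hat d_i)\cdot\Delta P_i\ge0$. The other two terms have norm at most $C|\Delta m|$. Therefore
$$
D\ge(\gamma-C)|\Delta m|^2-C|\Delta m|\,|\Delta P|+\frac{\alpha}{2s}|\Delta P|^2 .
$$
For large $\gamma$, this is positive unless $\Delta m=0$ and $\Delta P=0$.

At time 0 we have $D\ge0$ by Lemma 3.1(a). The proofs of Theorems 4.2 and 5.2 use monotonicity only along the two solutions being compared, so they apply. In (P1) they give equal distributions and $D=0$ at every step. Hence $P^n=\tilde P^n$ for $1\le n<N$, and (1) gives $U^n=\tilde U^n$ for $n\ge1$. In the stationary problem they give uniqueness of $(m,P,\lambda)$. $\square$

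## 7. Conclusions

For continuous costs with convex sets of minimizers, one pairing governs both existence and uniqueness in the social optimum problem. A lower bound on it gives stationary solutions when the states communicate. Its strict positivity gives unique distributions at the decision times and in the stationary regime. These criteria cover congestion models outside the assumptions of [3, 4].

Our necessity results concern stationary uniqueness under all strictly monotone state costs, existence in two-state games, and the congestion family (10). We do not claim that (B3) is necessary for uniqueness in a fixed finite horizon game.
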